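# Strong Stationarity Is PLS-Complete for Well-Conditioned Convex Quadratic Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a strongly convex quadratic function with rational data, subject only to $0\le x\perp y\ge0$. The linear independence constraint qualification holds at every feasible point of this problem, and its strongly stationary points are its local minimizers. We prove that there is an absolute constant $\kappa_0$ such that computing a strongly stationary point is PLS-complete, even if the Hessian has condition number at most $\kappa_0$. The same holds for approximate M-stationary points when the tolerance is given in binary, and the hardness persists under upper level strict complementarity. Hence, unless PLS = FP, no method with polynomial-time iterations converges globally on this class at a linear rate with polynomially controlled constants. The constant $\kappa_0$ is large and is not optimized. In the other direction, a pivoting method finds a strongly stationary point in polynomial time if the Hessian is $I+A$ and the entrywise absolute value of $A$ has spectral norm at most $1/12$.

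**Key words:** augmented Lagrangian method, complementarity constraints, condition number, linear convergence, PLS-completeness, strong stationarity

## 1. Introduction

This paper concerns the quadratic program with complementarity constraints (QPCC)

$$
\begin{array}{ll}\min\limits_{z=(x,y)\in R^{2p}} & f(z)=\tfrac12z^TPz+c^Tz\\ \text{s.t.} & x_i\ge0,\quad y_i\ge0,\quad x_iy_i=0,\quad i=1,\dots,p,\end{array}
$$

where $P$ is symmetric positive definite and all data are rational.

Among mathematical programs with complementarity constraints (MPCC), this is a very favorable case. The constraint functions are coordinates, so the linear independence constraint qualification (LICQ) for MPCC holds everywhere. Feasible points are at hand, and the objective is strongly convex.

Under LICQ, second-order conditions on the subproblems and upper level strict complementarity (ULSC), strongly stationary limits are obtained by regularization [26], by penalization [14] and by the partial augmented Lagrangian method of Huang, Yang and Teo [15]. Later convergence results include [2, 3, 6], and a finitely terminating method is given in [22]. Near a solution and a multiplier that satisfy second-order sufficiency, the augmented Lagrangian method converges linearly [12].

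Huang, Yang and Teo tested five methods on convex quadratic problems from the generator [16]. They held the condition numbers fixed and increased the dimension. The augmented Lagrangian method did not show the advantage that it usually has in nonlinear programming, and they left the reason open. Their experiment suggests a question about all methods. If the constraints are regular and the condition number is bounded, can a stationary point be reached globally at a linear rate, as in convex programming?

We show that the answer is negative unless PLS = FP. For an absolute constant $\kappa_0$, computing a strongly stationary point of QPCC with $I\preceq P\preceq\kappa_0I$ is PLS-complete (Theorem 4.1). So is computing an approximate M-stationary point, with the tolerance given in binary. We also prove that the problem is polynomially solvable when the entrywise absolute value of $P-I$ has norm at most $1/12$ (Theorem 5.1). That norm is bounded by a constant for the hard instances too. Measured in this way, the change from easy to hard occurs between two constants that do not depend on the dimension.

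Hardness results for stationary points and local minimizers of indefinite problems can be found in [1, 10, 18]. Closest to our setting is the result of Mulzer and Stein [21] that local search for a nearest colorful polytope is PLS-complete. It concerns a convex objective with a combinatorial restriction on the support, and it imposes no bound on conditioning. We know of no earlier hardness result for QPCC with bounded condition number.

That bound is the main difficulty of the proof. It forces the reduction to tolerate a constant relative error at every variable, as for approximate equilibria of congestion games [7, 27]. The hardness proofs in those papers use steep latency functions or negative offsets. We use instead a proof system that corrects its own errors. Several ingredients are borrowed:

- geometrically graded weights and resettable circuits [24, 27];
- binary search on the objective value [20];
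- one variable for each satisfying local assignment [11];
- arithmetization and proof composition [4, 5, 9].

We now fix the terminology. Write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. The matrix of absolute values of the entries of $P$ is $|P|$, and $\|\cdot\|$ is the Euclidean or spectral norm. Put $g_i=\partial f/\partial x_i$ and $h_i=\partial f/\partial y_i$.

**DEFINITION 1.1** [25]. A feasible point is *weakly stationary* if $x_ig_i=y_ih_i=0$ for all $i$. It is *strongly stationary* if, in addition, $g_i,h_i\ge0$ whenever $x_i=y_i=0$. ULSC holds at a weakly stationary point if $g_ih_i\ne0$ whenever $x_i=y_i=0$.

A *branch* selects one coordinate from each pair and sets the other to zero. Since $f$ is convex on every branch, the strongly stationary points are exactly the local minimizers.

**DEFINITION 1.2.** The *residual* of $z\in R^{2p}$ is

$$
\operatorname{res}(z)=\max_i\min\{|y_i|+|g_i|+x_i^-,\ \ |x_i|+|h_i|+y_i^-,\ \ |x_i|+|y_i|+g_i^-+h_i^-\}.
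$$

The point $z$ is *M-stationary* if $\operatorname{res}(z)=0$. Every strongly stationary point is M-stationary.

**DEFINITION 1.3** [17]. PLS is the class of search problems that reduce in polynomial time to the following problem FLIP. Given a Boolean circuit computing $\operatorname{val}:\{0,1\}^n\to\{0,\dots,2^r-1\}$, find a string whose value cannot be increased by changing one bit. The equality PLS = FP means that FLIP can be solved in polynomial time.

Circuits consist of NAND gates with two inputs. The size of a circuit is its number of inputs and gates. For strings, $\operatorname{dist}$ denotes relative Hamming distance.

## 2. A Network Model for QPCC

We first replace the condition number by a relative tolerance in a discrete model.

**DEFINITION 2.1.** A *network* has *switches* $t_j\in\{0,1\}$, *sliders* $u_i\in[0,1]$, and a finite list of *terms* $\pm\alpha\phi$. The *weight* $\alpha$ is a positive rational number. The function $\phi$ involves at most one switch and at most one slider, is affine in each with rational coefficients, and maps the unit square into $[0,1]$.

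Let $E$ be the sum of the terms. The *field* of a variable $v$ is $\partial E/\partial v$. Its *load* is the total weight of the terms containing it. A state is *$\eta$-stable at $v$* if

$$
\partial E/\partial v>\eta\operatorname{load}(v)\ \Rightarrow\ v=0,\qquad \partial E/\partial v<-\eta\operatorname{load}(v)\ \Rightarrow\ v=1 .
$$

A state is *$\eta$-stable* if it is $\eta$-stable at every variable.

A term contributes at most its weight to the absolute value of a field. Variables that occur in no term are discarded. We write $[a\ne b]=a(1-b)+(1-a)b$.

**PROPOSITION 2.1.** Fix a rational $\eta\in(0,1)$ and put $\kappa=15360/\eta^2$. From a network one can compute in polynomial time a QPCC with $P\succeq I$ and $\||P|\|\le\kappa$, and a rational $\varepsilon_0>0$, with the following property. Suppose that each entry of $c$ is changed by at most $\varepsilon_0$ and that $\operatorname{res}(z)\le\varepsilon_0$ for the changed problem. Then an $\eta$-stable state can be computed from $z$ in polynomial time.

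*Proof.* Put $\gamma=\eta/32$ and $\mu=\gamma\eta/80$. For each variable choose an integer power $W$ of 4 with $2\operatorname{load}\le W<8\operatorname{load}$. We use the index $j$ for switches and $i$ for sliders. Write

$$
E(t,u)=\sum_jt_jW_j\lambda_j(u)+E(0,u),\qquad J_{ji}=W_j\,\partial\lambda_j/\partial u_i .
$$

The functions $\lambda_j$ are affine, and $|\lambda_j|\le1$ on the unit cube. The mixed derivative of each $\phi$ lies in $[-2,2]$, so

$$
\sum_i|J_{ji}|\le W_j,\qquad\sum_j|J_{ji}|\le W_i. \tag{1}
$$

Introduce a complementary pair $(x_j,y_j)$ for each switch and nonnegative variables $u_i,\bar u_i$ for each slider. Put $\rho_j=x_j-y_j-\lambda_j(u)$ and $\sigma_i=u_i+\bar u_i-1$, and define

$$
\Psi=\sum_jW_j\Big[\tfrac12\rho_j^2-\gamma y_j+\tfrac\mu2(x_j^2+y_j^2)\Big]+\gamma E(0,u)+\sum_iW_i\Big[\tfrac12\sigma_i^2+\tfrac\mu2(u_i^2+\bar u_i^2)\Big].
$$

Pair each $u_i$ and each $\bar u_i$ with a new variable $v$, and add $\frac12v^2+v$ to $\Psi$ for each such $v$. The QPCC has objective $\Psi/\mu$, up to a constant. Its coordinates are the $v$'s and the other variables multiplied by their $\sqrt W$.

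By (1) and the Cauchy–Schwarz inequality, the matrix $(|J_{ji}|/\sqrt{W_jW_i})$ has norm at most 1. In the scaled coordinates, the squares $\rho_j^2$ therefore contribute at most 3 to the norm of the absolute Hessian of $\Psi$. The squares $\sigma_i^2$ contribute at most 2. Hence $P\succeq I$ and $\||P|\|\le6/\mu=\kappa$.

Let $z$ be as in the statement. In each pair choose the smallest expression in Definition 1.2, and round the coordinates to meet its conditions on $x_i$ and $y_i$. The rounded point is exactly M-stationary for a linear term that differs from $c$ by at most $(2+\kappa\sqrt{2p})\varepsilon_0$ in each entry. Choose $\varepsilon_0$ so that this number is at most 1 and at most every $\sqrt W$. In the unscaled variables, each partial derivative of $\Psi$ is then perturbed by at most $\mu W$, or by at most $\mu$ for a variable $v$.

For a switch, the third alternative of Definition 1.2 would give $\rho_j\ge-\mu$ and $-\rho_j-\gamma\ge-\mu$. This is impossible because $\gamma>2\mu$. So one of the following holds, and we define $t_j$ accordingly:

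$$
\begin{array}{llll}t_j=0:& y_j=0,& x_j\ge0,& |\rho_j+\mu x_j|\le\mu;\\ t_j=1:& x_j=0,& y_j\ge0,& |\rho_j+\gamma-\mu y_j|\le\mu.\end{array} \tag{2}
$$

The perturbed derivative in each $v$ is positive, so the partners of the $v$'s satisfy the ordinary sign conditions. With

$$
\psi_i=\Big(-\sum_j\rho_jJ_{ji}+\gamma\,\partial E(0,u)/\partial u_i\Big)\Big/W_i,
$$

these conditions read

$$
\begin{array}{ll}\sigma_i+\mu u_i+\psi_i\ge-\mu,&\text{and }\le\mu\text{ if }u_i>0,\\ \sigma_i+\mu\bar u_i\ge-\mu,&\text{and }\le\mu\text{ if }\bar u_i>0.\end{array} \tag{3}
$$

Let $U=\max\{1,\max_iu_i\}$. By (1), $|\lambda_j(u)|\le U$. Then (2) gives $x_j,y_j\le2U$ and $|\rho_j+\gamma t_j|\le3\mu U$. Thus $|\psi_i|\le\gamma+3\mu U$. Now (3) yields $U\le1+\mu+\gamma+3\mu U$, so $U\le2$. It also yields $\bar u_i\le2$. Consequently

$$
\big|\psi_i-\gamma W_i^{-1}\,\partial E(t,u)/\partial u_i\big|\le6\mu,\qquad|\sigma_i|\le2\gamma. \tag{4}
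$$

Set $\hat u_i=u_i/(u_i+\bar u_i)$, so that $|\hat u_i-u_i|\le2\gamma$. We check that $(t,\hat u)$ is $\eta$-stable.

If $t_j=0$, then (2) gives $\lambda_j(u)\ge-\mu$, so $\lambda_j(\hat u)\ge-4\gamma$. If $t_j=1$, then $\lambda_j(u)\le\gamma+\mu$, so $\lambda_j(\hat u)\le4\gamma$. Since $4\gamma W_j\le\eta\operatorname{load}(t_j)$, every switch is stable.

The field of a slider depends only on $t$. If $\hat u_i>0$, subtracting the two conditions in (3) gives $\psi_i\le4\mu$. By (4), the field is at most $10\mu W_i/\gamma\le\eta\operatorname{load}(u_i)$. If $\hat u_i<1$, the same argument gives $\psi_i\ge-4\mu$, and the field is at least $-\eta\operatorname{load}(u_i)$. □

It remains to prove that $\eta$-stable states are hard to find for one constant $\eta$. From now on $\eta<1/10$.

We assemble networks from *modules*. A module is a list of terms with designated input switches, output switches and internal variables. Each output has a positive *drive*. An assertion about a module refers to any network containing it in which

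- no other term contains an internal variable, and
- the other terms containing an output have total weight at most its drive.

The assertion is to hold in every state that is $\eta$-stable at the outputs and the internal variables. The *input load* is the weight that the module's own terms place on an input position. Several positions may be occupied by the same switch. Multiplying all weights by a positive number multiplies drives and input loads by that number and preserves all assertions.

**LEMMA 2.1.** Let $\Delta>0$.

(a) There is a *majority gate* with $k$ inputs, drive $\Delta$ and input loads $12\Delta/k$. Its output equals any value taken by at least two thirds of its inputs. Inputs may be negated or constant.

(b) A circuit of size $s$ is computed by a module with drive $\Delta$ at every output and input loads at most $9^s\Delta$.

*Proof.* (a) Let the inputs be $a_l$ and the output be $t$. Use sliders $u_l$ and the terms

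$$
(12\Delta/k)[u_l\ne a_l]+(6\Delta/k)[t\ne u_l].
$$

The field of $u_l$ points toward $a_l$ and has magnitude at least one third of its load, so $u_l=a_l$. The field of $t$ then points toward the majority value with magnitude at least $2\Delta-\Delta$. Its load is at most $7\Delta$, so $t$ takes that value.

(b) The NAND of $a$ and $b$ is the majority of $1-a$, $1-b$ and $1$. Number the gates $0,1,\dots$ in reverse topological order and give gate $k$ the drive $9^k\Delta$. This suffices because $\Delta+\sum_{l<k}8\cdot9^l\Delta=9^k\Delta$. The same sum bounds the input loads. □

## 3. Amplifiers and Robust Gates

In Lemma 2.1, information passes from heavy terms to light terms. We also need to pass a witness from light terms to heavy terms. For this we use two published results.

**LEMMA 3.1** (assignment testers; [8, Section 9], with the efficient computation of proofs made explicit in [23]). There are constants $k_0\ge2$ and $\rho_0\in(0,1]$ and two polynomial-time algorithms with the following properties. The first maps a circuit to a list of constraints on its input bits and on auxiliary bits, each constraint involving at most $k_0$ bits. Given the circuit and an accepted input, the second computes auxiliary bits that satisfy all the constraints. For any input and any auxiliary bits, the fraction of violated constraints is at least $\rho_0$ times the distance from the input to the accepted set.

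**LEMMA 3.2** ([13, Theorem 7]). There is a constant $c_1$ with the following property. Let $\mathbb F$ be a finite field with $|\mathbb F|\ge c_1d$, let $G:\mathbb F^k\to\mathbb F$, and let $Q_{\zeta,\omega}$ be univariate polynomials of degree at most $d$. Suppose that, for uniform $\zeta,\omega\in\mathbb F^k$ and $\theta\in\mathbb F$,

$$
\Pr[Q_{\zeta,\omega}(\theta)\ne G(\zeta+\theta\omega)]\le\epsilon\le1/16 .
$$

Then $G$ differs from a polynomial of total degree at most $d$ on at most a fraction $2\epsilon$ of the points.

Let $m$ be an absolute integer constant, to be fixed in (7). Put

$$
B=3m+5,\quad\delta=\frac1{100B},\quad\epsilon_1=\frac{\delta}{132B^2},\quad\tau=\frac{\rho_0\epsilon_1}2,\quad\lambda=\frac\tau{2\delta},\quad\beta=\frac\tau8. \tag{5}
$$

*Certificates.* Let $\Gamma(w,a)$ be a circuit of size at most $s$, with $w\in\{0,1\}^n$ and with its last gate as its output. Put $h=\lceil s^{1/m}\rceil$ and $d=5mh$. Let $q$ be the least power of 2 with $q\ge d\max\{c_1,1/\epsilon_1\}$, and let $\mathbb F$ be the field of order $q$. Fix $H\subset\mathbb F$ with $|H|=h$, and name the inputs and gates of $\Gamma$ by points of $H^m$.

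For $\zeta=(\zeta^1,\zeta^2,\zeta^3)\in H^{3m}$ define $(\varphi_1,\varphi_2,\varphi_3)(\zeta)$ to be

- $(1,1,1)$ if $\zeta^3$ is a gate other than the output, with inputs $\zeta^1,\zeta^2$;
- $(1,0,0)$ if $\zeta^3$ is the output gate, with inputs $\zeta^1,\zeta^2$;
- $(1,1,0)$ if $\zeta^1=\zeta^2=\zeta^3$;
- $(0,0,0)$ otherwise.

Extend the $\varphi_l$ to polynomials of degree less than $h$ in each variable, and let $Z(\theta)=\prod_{b\in H}(\theta-b)$. A *certificate* consists of a polynomial $F_0$ on $\mathbb F^m$ and polynomials $F_1,\dots,F_{3m}$ on $\mathbb F^{3m}$, all of degree at most $d$, such that identically

$$
\varphi_1(\zeta)F_0(\zeta^1)F_0(\zeta^2)+\varphi_2(\zeta)F_0(\zeta^3)+\varphi_3(\zeta)=\sum_{k=1}^{3m}Z(\zeta_k)F_k(\zeta). \tag{6}
$$

On $H^{3m}$ the right side vanishes. There, (6) says that $F_0$ is Boolean and describes an accepting computation. So a certificate determines a pair $(w,a)$ with $\Gamma(w,a)=1$.

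Conversely, a certificate can be computed from such a pair in polynomial time. Interpolate the computation by a polynomial $F_0$ of degree less than $h$ in each variable. Divide the left side of (6) successively by the $Z(\zeta_k)$. The remainder has degree less than $h$ in each variable and vanishes on $H^{3m}$, so it is zero.

*Tables and views.* We store a certificate in $3m+1$ *tables*, one for each polynomial. A table has a block of $q$ bits for each point. The block is meant to hold the Hadamard encoding of the value at that point. This encoding has relative distance $1/2$.

The *line word* of a table at $(\zeta,\omega)$ is the concatenation of its blocks at $\zeta+\theta\omega$, $\theta\ne0$. Let $\mathcal L$ be the code formed by the blockwise encodings of $(Q(\theta))_{\theta\ne0}$ with $\deg Q\le d$. Its distance is at least $1/3$. It can be decoded from distance $1/100$ in polynomial time, by decoding each block to a nearest codeword and then applying Reed–Solomon decoding.

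A *view* is a tuple $V=(\zeta,\omega,i,\omega')$ with $\zeta,\omega\in\mathbb F^{3m}$, $1\le i\le n$ and $\omega'\in\mathbb F^m$. It has a private bit $b_V$. Its *word* has $B$ parts of equal length:

- the line words of table 0 at $(\zeta^l,\omega^l)$ for $l=1,2,3$;
- the line words of tables $1,\dots,3m$ at $(\zeta,\omega)$;
- the line word of table 0 at the point naming $w_i$, in direction $\omega'$;
- the bit $b_V$, repeated.

A string of this shape is *valid for $V$* if its first $B-1$ parts lie in $\mathcal L$, its last part is a constant bit, and the following hold. The values at $\theta=0$ of the first $3m+3$ line polynomials satisfy (6) at $\zeta$. The value at $\theta=0$ of the last line polynomial equals the constant bit.

Apply Lemma 3.1 to a circuit that tests validity for $V$. This gives auxiliary bits and *inner constraints* for $V$. A *register* consists of all table bits, private bits and auxiliary bits. Give the inner constraints weights $\alpha_C$ of total 1, divided equally among the views and then equally within each view.

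Each certificate has an *exact register*. Its tables encode the certificate, $b_V=w_i$, and the auxiliary bits come from the second algorithm of Lemma 3.1. An exact register satisfies all inner constraints.

**LEMMA 3.3.** Suppose that a register violates inner constraints of total weight at most $2\tau$. Then there is a certificate $F$, with pair $(w,a)$, such that:

(a) $b_V=w_i$ for all but a fraction $\delta$ of the views;

(b) for every table and every point, at least two thirds of the directions give a line word within $\delta$ of the corresponding line word of $F$.

*Proof.* By Lemma 3.1, the average distance of the word of a view from the valid strings is at most $\epsilon_1$. So, in every table, the average distance of a line word from $\mathcal L$ is at most $B\epsilon_1$. The same bound holds for the average distance of a block from the Hadamard code.

Decode each block to a nearest codeword. A block that is not decoded to a given value is at distance at least $1/4$ from the encoding of that value. Hence the hypothesis of Lemma 3.2 holds with $\epsilon=4B\epsilon_1+1/q\le5B\epsilon_1$. We obtain polynomials $F_0,\dots,F_{3m}$ of degree at most $d$ such that every table is within $11B\epsilon_1$ of the encoding of its polynomial.

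For fixed $\zeta$ and $\theta\ne0$, the point $\zeta+\theta\omega$ is uniform when $\omega$ is uniform. So, at every base point, the average distance of a line word from that of $F$ is at most $11B\epsilon_1\le\delta/3$. Markov's inequality gives (b).

Call a view *good* if its word is within $1/(12B)$ of a valid string and each of its line words is within $1/12$ of that of $F$. By Markov's inequality, the fraction of other views is at most

$$
12B\epsilon_1+132B(B-1)\epsilon_1\le\delta .
$$

For a good view, the valid string has the line words of $F$, because $\mathcal L$ has distance at least $1/3$. Its constant bit is $b_V$. Thus (6) holds at $\zeta$, and $b_V$ is the value of $F_0$ at the point naming $w_i$.

The two sides of (6) have degree at most $3d$ and agree on a fraction at least $1-\delta>3d/q$ of the points. By the Schwartz–Zippel lemma they are identical. So $F$ is a certificate, and (a) follows. □

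We compare a register with an input string $\xi\in\{0,1\}^n$ through the *link constraints* $b_V=\xi_i$, one for each view. They have equal weights $\alpha_C$ of total $\lambda$.

A *pattern* $\pi$ of an inner or link constraint is a satisfying assignment to its distinct variables. The *target* of an exact register lists its bits $Y_l$, together with one bit $Y_\pi$ for each pattern. The bit $Y_\pi$ is 1 exactly when $\pi$ agrees with that register on the register bits that $\pi$ assigns.

**DEFINITION 3.1.** A *task* consists of a code $\mathcal K\subset\{0,1\}^n$ of distance at least $7\delta$ and two circuits. The circuit $D$ decodes $\mathcal K$ from distance $\delta$. The circuit $\Gamma$ accepts only members of $\mathcal K$. The size of the task is the sum of the two circuit sizes.

A *robust gate with constant $L$* for the task is a module with input loads at most $L/n$ and one output of drive 1. Its output is $\Gamma(w)$ whenever its input is within $\delta$ of some $w\in\mathcal K$.

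We shall need two kinds of task.

(T1) The code is $\mathcal L$. The circuit returns a specified bit of the Hadamard encoding of the value of the line polynomial at 0.

(T2) The code is $\mathcal L^{B-1}$, representing the line words of a fixed view $V$. The circuit obtains $b_V$ from the last line polynomial and runs the second algorithm of Lemma 3.1. It returns a specified target bit of $V$: its private bit, an auxiliary bit, or a pattern bit.

Both codes have distance at least $7\delta$. Both can be decoded from distance $\delta$, one line word at a time. The numbers $\varphi_l(\zeta)$ and $Z(\zeta_k)$ are built into the circuits as constants. Hence these tasks have size at most $(Bq)^{c_0}$, where the integer $c_0$ is absolute and does not depend on $m$. We now fix

$$
m=4c_0. \tag{7}
$$

Since $q=O(s^{1/m})$, there is an absolute $s_0\ge2$ such that both kinds of task have size at most $\sqrt s$ whenever $s\ge s_0$. The remaining constants are

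$$
L=\max\{1+48/\delta,\ s_09^{s_0}\},\quad K_1=2^{k_0+4},\quad\nu=\frac{\beta}{100(3m+1)L(L+1)K_1},\quad\eta=\frac\nu{2K_1}. \tag{8}
$$

All robust gates below have this constant $L$, and stability refers to this $\eta$.

**PROPOSITION 3.1.** Let $s\ge s_0$, and suppose that robust gates are available for all tasks of size at most $\sqrt s$. Let $\Gamma(w,a)$ have size at most $s$. Suppose that the strings $w\in\{0,1\}^n$ accepted with some $a$ have pairwise distance at least $7\delta$.

For every $N\ge1$ there is a module, called an *amplifier*, with inputs $\xi\in\{0,1\}^n$ and a *hint* $(w,a)$. Its outputs are a *flag* $t$ and a pair $(w',a')$. With an absolute constant $c_2$, it has the following properties.

(i) If $t=1$, then $\Gamma(w',a')=1$ and $\operatorname{dist}(\xi,w')\le5\delta$.

(ii) If $\Gamma(w,a)=1$ and $\operatorname{dist}(\xi,w)\le\delta$, then $t=1$.

(iii) The flag has drive 1, and the other outputs have drive $2^{-s^{c_2}}$. The input load is at most $48/(\delta n)$ on each $\xi_i$ and at most $2^{s^{c_2}-N}$ on each hint bit.

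The module consists of polynomially many terms and rescaled robust gates. Apart from the construction of those gates, it is built in time polynomial in $s$ and $N$.

*Proof.* The amplifier has $N$ stages. Stage $j$ has scale $T_j=2^{j-N}\cdot8/\tau$.

*The terms of a stage.* Give the table bits weights $\alpha_l$ of total 1, divided equally among the tables and then equally within each table. Put $\alpha_l=0$ for the other register bits. Let

$$
\bar\alpha_l=\alpha_l+\sum_{C\ni l}\alpha_C ,
$$

and discard register bits with $\bar\alpha_l=0$.

A stage of scale $T$ has a flag switch $t$, register switches $X_l$, and sliders $u_\pi$ and $v_l$. For every table bit it also has a slider $e_l$ and a *readout* switch $R_l$. It receives switches $Y_l,Y_\pi$ from the preceding part of the amplifier. Its terms are

$$
Tt\Big[\sum_C\alpha_C\Big(1-\sum_{\pi\text{ of }C}u_\pi\Big)-\tau\Big], \tag{9}
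$$

$$
3T\alpha_C\,u_\pi\,[b\ne\pi(b)]\qquad\text{for each pattern }\pi\text{ and each variable }b\text{ of }C, \tag{10}
$$

$$
\nu T\alpha_C[u_\pi\ne Y_\pi],\qquad\nu T\bar\alpha_l\big(2[v_l\ne Y_l]+[X_l\ne v_l]\big), \tag{11}
$$

$$
\beta T\alpha_l\big([e_l\ne t]+3e_l(1-X_l)+\tfrac12[R_l\ne e_l]\big)\qquad\text{for table bits }l. \tag{12}
$$

The sums are expanded into separate terms. In (10), $b$ is a register switch or an input $\xi_i$. We allow a further load of $\tau T/8$ on $t$ and of $\beta T\alpha_l/4$ on $R_l$.

The loads of $t$, $u_\pi$ and $X_l$ are at most $K_1T$, $K_1T\alpha_C$ and $K_1T\bar\alpha_l$, respectively. The total load placed on the switches $Y$ is at most $K_1\nu T$.

In every stable state,

$$
v_l=Y_l,\qquad e_l=tX_l,\qquad R_l=e_l. \tag{13}
$$

Indeed, for each of these variables the field points toward the stated value and has magnitude at least one ninth of the load.

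Put $S=\sum_C\alpha_C(1-\sum_\pi u_\pi)$. The field of $t$ differs from $T(S-\tau)$ by at most $\beta T+\tau T/8$. Since $\eta K_1\le\tau/8$, stability gives

$$
t=1\ \Rightarrow\ S<2\tau,\qquad t=0\ \Rightarrow\ S>\tau/2. \tag{14}
$$

*A stage with $t=1$.* If $\pi$ matches the values of all variables of $C$, the field of $u_\pi$ is at most $-(1-\nu)T\alpha_C$. Otherwise it is at least $(2-\nu)T\alpha_C$. So $u_\pi$ is the indicator of a match, and $S$ is the weight of the violated constraints.

By (14), Lemma 3.3 applies to $X$ and gives a certificate $F$ with a pair $(w',a')$. The fraction of violated link constraints is less than $2\tau/\lambda=4\delta$. With Lemma 3.3(a), this gives

$$
\operatorname{dist}(\xi,w')\le5\delta. \tag{15}
$$

By (13), the readout equals the tables of $X$.

*A stage with a correct target.* Suppose that $Y$ is the target of an exact register whose string $w$ satisfies $\operatorname{dist}(\xi,w)\le\delta$. We claim that $t=1$.

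Assume that $t=0$. If $Y_\pi=0$, the field of $u_\pi$ is at least $\nu T\alpha_C$. This exceeds $\eta$ times its load, so $u_\pi=0$. Also, $e_l=0$ by (13).

Every remaining term of (10) pushes the register toward $Y$. By (11) and (13), the field of $X_l$ therefore points toward $Y_l$ with magnitude at least $\nu T\bar\alpha_l$. Hence $X_l=Y_l$ for all $l$.

For each satisfied constraint, the slider of the matching pattern now has field $-\nu T\alpha_C$, so it equals 1. Only link constraints can be violated. Thus $S\le\lambda\delta=\tau/2$, contrary to (14). The claim follows.

*Connecting two stages.* The readout of a stage of scale $T$ feeds three layers of gates.

1. For each table bit and each direction, a gate of type (T1) reads the line word based at the point of that bit.
2. For each table bit, a majority gate combines these results over all directions. Its output is the target bit $Y_l$ of the next stage.
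3. Gates of type (T2) read the outputs of layer 2 and produce the other target bits of the next stage.

Give each gate a drive equal to the load placed on its output, working backward from layer 3.

The next stage has scale $2T$ and places total load at most $2K_1\nu T$ on its target. So the majority gates have total drive at most $2(L+1)K_1\nu T$.

Consider a majority gate of drive $\Delta$ for a table with $k$ points. Each of its $k$ gates in layer 1 has drive $12\Delta/k$ and has $q(q-1)$ input positions. A given readout bit of that table occupies exactly $q-1$ of all these positions, one for each $\theta\ne0$. It therefore receives load at most $12L\Delta/(kq)$.

Since $\alpha_l=1/((3m+1)kq)$, the total load on $R_l$ from layer 1 is at most

$$
\frac{24L(L+1)K_1\nu T}{kq}\le\frac{\beta T\alpha_l}4
$$

by (8). This is within the allowance.

If the flag of the stage is 1, Lemma 3.3(b) shows that layer 2 outputs the encoding of $F$ without any error. Layer 3 then receives codewords. Thus the next stage receives precisely the target of the exact register of $F$.

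*The two ends.* The target of stage 1 is computed from the hint by a circuit of size polynomial in $s$. We use Lemma 2.1(b) with drive $T_1$, which gives the bound on the hint loads.

The output flag is that of stage $N$, whose allowance is $\tau T_N/8=1$. A circuit of polynomial size reads the last readout, performs the decoding of layers 1 and 2, and extracts $(w',a')$. The allowance on $R_l$ is $\alpha_l/4$. So Lemma 2.1(b) implements this circuit with drive $2^{-s^{c_2}}$ for a suitable $c_2$.

The input $\xi_i$ occurs only in (10). Its load is at most

$$
\sum_j6\lambda T_j/n\le96\lambda/(\tau n)=48/(\delta n).
$$

This proves (iii), and (15) proves (i).

Under the hypothesis of (ii), stage 1 receives a correct target, so its flag is 1. Suppose that stage $j<N$ has flag 1, with a certificate for $(w',a')$. By (15), $\operatorname{dist}(w,w')\le6\delta$, and hence $w'=w$. Stage $j+1$ therefore receives a correct target as well. Induction proves (ii). □

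The bound $48/(\delta n)$ does not involve $L$. For this reason the amplifier can be used to construct its own gates, without any deterioration of the constants.

**PROPOSITION 3.2.** A robust gate can be constructed for every task in time polynomial in its size. Consequently, the amplifier of Proposition 3.1 can be constructed in time polynomial in $s$ and $N$.

*Proof.* We use induction on the size $s$. If $s\le s_0$, compute $\Gamma(D(\xi))$ by Lemma 2.1(b). The input loads are at most $9^{s_0}\le L/n$.

Let $s>s_0$. Take the amplifier for $\Gamma$, with no string $a$. Supply the hint $D(\xi)$ by Lemma 2.1(b). For a suitable $N$ polynomial in $s$, this circuit places load at most $1/n$ on each input. The total input load is then at most $L/n$.

Suppose that $\xi$ is within $\delta$ of $w\in\mathcal K$. If $\Gamma(w)=1$, the flag is 1 by (ii). If the flag is 1, then (i) gives an accepted codeword within $6\delta$ of $w$, and this codeword must be $w$. So the flag equals $\Gamma(w)$.

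Rescaling a smaller gate multiplies its weights by a number whose length is polynomial in $s$. Hence the construction time, which also bounds the encoding length, satisfies $\mathcal T(s)\le s^{c_3}\mathcal T(\sqrt s)$ for an absolute $c_3$. This gives $\mathcal T(s)=O(s^{2c_3})$. □

## 4. Complexity Results

**THEOREM 4.1.** There is an absolute constant $\kappa_0$ such that the following problems are PLS-complete for QPCC with rational data and $I\preceq P\preceq\kappa_0I$:

(a) compute a strongly stationary point, or equivalently a local minimizer;

(b) given a rational $\varepsilon>0$ in binary, compute $z$ with $\operatorname{res}(z)\le\varepsilon$.

Both remain PLS-hard for instances in which $\||P|\|\le\kappa_0$ and ULSC holds at every weakly stationary point.

*Proof.* We first show membership in PLS. Assign to each branch the minimum of $f$ on it. This value and its minimizer can be computed in polynomial time [19]. The values are rationals of polynomial length, so they can be scaled and rounded to integers without changing their order.

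Call two branches neighbors if they differ in one pair. Suppose that the minimizer of a branch is not strongly stationary. Then some pair has both coordinates zero and a negative derivative in the unselected coordinate. Changing the selection in that pair strictly lowers the value. So a locally optimal branch solves (a), and hence (b).

For hardness, take an instance of FLIP with an $r$-bit value. Let $\operatorname{Enc}$ encode $r$-bit numbers in a code of distance at least $1/3$, with polynomial-time encoding and inversion. For example, use the bits as the coefficients of a polynomial and encode it as in $\mathcal L$. Define

$$
\Gamma(w,a)=1\iff w=\operatorname{Enc}(\vartheta)\text{ for some }\vartheta\le\operatorname{val}(a).
$$

We use $r$ amplifiers for $\Gamma$, with flags $t_1,\dots,t_r$. The input of amplifier $k$ is

$$
\xi^k=\operatorname{Enc}(\vartheta_k),\qquad\vartheta_k=(t_1\cdots t_{k-1}\,1\,0\cdots0)_2 ,
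$$

computed by a circuit from the earlier flags. A final circuit reads all amplifier outputs and computes two strings:

- $a^*$ is the string $a'$ of the last amplifier whose flag is 1, or the zero string if there is none;
- $a^{**}$ is a string of largest value among $a^*$ and its neighbors.

The hint of amplifier $k$ is $(\xi^k,a^{**})$.

Implement the circuits by Lemma 2.1(b). Apart from the hints, every module reads only outputs of earlier modules. Working backward, rescale the modules so that these connections use at most half of each drive. By Proposition 3.1(iii), the scale factors have polynomial length and can be chosen independently of $N$. Now take $N$ polynomially large, so that the hint loads fit into the remaining halves. By Proposition 3.2, the network is built in polynomial time.

Consider an $\eta$-stable state and put $\vartheta=(t_1\cdots t_r)_2$. If $t_k=1$, Proposition 3.1(i) and the distance of the code give $w'=\xi^k$. The corresponding $a'$ therefore has value at least $\vartheta_k$. Hence

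$$
\operatorname{val}(a^*)\ge\vartheta .
$$

Suppose that $\operatorname{val}(a^{**})>\vartheta$. At the most significant position $k$ where these two numbers differ, $t_k=0$ and $\operatorname{val}(a^{**})\ge\vartheta_k$. The hint of amplifier $k$ is then accepted by $\Gamma$, and Proposition 3.1(ii) gives $t_k=1$. This is a contradiction. Thus $\operatorname{val}(a^{**})\le\operatorname{val}(a^*)$, and $a^*$ solves FLIP.

Proposition 2.1 now proves the hardness of (a) and (b), with $\kappa_0=15360/\eta^2$ and $\varepsilon=\varepsilon_0$.

Finally, replace $c$ by $\tilde c=c+(\theta,\theta^2,\dots,\theta^{2p})$. At a weakly stationary point with support $\mathcal S$,$$
\partial f/\partial z_k=\tilde c_k-P_{k\mathcal S}P_{\mathcal S\mathcal S}^{-1}\tilde c_{\mathcal S},\qquad k\notin\mathcal S .
$$

This is a polynomial in $\theta$ in which $\theta^k$ has coefficient 1. Its coefficients have polynomial length, uniformly in $\mathcal S$. By the Cauchy root bound, we can compute a rational $\theta\in(0,\varepsilon_0]$ of polynomial length that is smaller than every positive root of all these polynomials. ULSC then holds at every weakly stationary point, and Proposition 2.1 still applies. □

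**COROLLARY 4.1.** Consider the class of Theorem 4.1, and let $\ell$ be the encoding length of an instance.

(a) Unless PLS = FP, no algorithm computes its $k$th iterate in time polynomial in $\ell$ and $k$ and guarantees, for a fixed polynomial $Q$,

$$
\operatorname{res}(z^k)\le2^{Q(\ell)}\big(1-1/Q(\ell)\big)^k .
$$

(b) It is PLS-hard to compute a Karush–Kuhn–Tucker point of the single penalty subproblem

$$
\min\{f(z)+(\kappa_0+1)x^Ty:\ z\ge0\}
$$

at which the Hessian, restricted to the positive coordinates, is positive semidefinite.

*Proof.* An algorithm as in (a) would solve problem (b) of Theorem 4.1 in polynomial time.

For (b) we use the finite termination argument of [3]. If $x_i,y_i>0$, the direction $(1,-1)$ in this pair has curvature at most $2\kappa_0-2(\kappa_0+1)<0$. So the point is feasible for QPCC. Its first-order conditions then imply strong stationarity. □

*Remark 4.1.* The substitution $x=v+y$ gives the constraints $0\le y\perp v+y\ge0$ and multiplies the condition number by less than 7. The hard instances therefore have the form tested in [15]. Their lower level matrix is the identity, and they have no upper level constraints.

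*Remark 4.2.* The reduction uses an exponentially small tolerance, and this is needed. Projected gradient steps of length $1/(2\kappa_0)$ onto the complementarity set, started at a feasible $z^0$, reach residual $\varepsilon$ in $O(1+(f(z^0)-\min f)/\varepsilon^2)$ iterations. The theorem thus separates polynomial dependence on $1/\varepsilon$ from polynomial dependence on $\log(1/\varepsilon)$, unless PLS = FP. It is a worst-case result, and $\kappa_0$ is far larger than the condition numbers used in [15]. It does not account for the particular ranking of methods observed there.

## 5. A Polynomial Method for Weakly Coupled Problems

For a branch $\sigma$, let $z(\sigma)$ minimize $f$ on it, and put

$$
u(\sigma)=z(\sigma)-\nabla f(z(\sigma)).
$$

In pair $i$, let $a_i$ be the positive part of the selected coordinate of $u(\sigma)$, and let $b_i$ be the positive part of the other coordinate. The selected coordinate of $z(\sigma)$ equals $a_i$. The point $z(\sigma)$ is strongly stationary exactly when no pair has $a_i=0<b_i$.

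The following method works in phases of decreasing scale. The use of such phases comes from [7].

**ALGORITHM.**

*Step 1.* Choose any branch $\sigma$. Set $K=10\lceil\sqrt p\rceil$ and $\theta=1+\max_ib_i$.

*Step 2.* While some pair has $a_i<\theta$ and $b_i>2a_i+\theta/K$, change the selection in one such pair and recompute $z(\sigma)$. Each such change is called a pivot.

*Step 3.* Stop if no pair has $a_i=0<b_i$. Otherwise replace $\theta$ by $\theta/K$ and return to Step 2.

**THEOREM 5.1.** Suppose that $\||P-I|\|\le1/12$. Each execution of Step 2 makes at most $39pK$ pivots and ends with $\operatorname{res}(z(\sigma))\le\theta/K$. For rational data, the algorithm finds a strongly stationary point in polynomial time.

*Proof.* Put $A=P-I$ and $M=|A|(I-|A|)^{-1}$. Then $M$ is nonnegative and $\|M\|\le1/11$.

We have $u=-c-Az$, and $z$ is obtained from $u$ by keeping the positive parts of the selected coordinates. For a pivot in pair $i$, let $j$ be the vector with the entries $a_i,b_i$ in that pair and zeros elsewhere. The changes caused by the pivot satisfy, componentwise, $|\Delta z|\le|A||\Delta z|+j$. Hence

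$$
|\Delta u|\le Mj. \tag{16}
$$

Call an execution of Step 2 a phase. Declare a pair *frozen* from the end of the first phase at which it has $a_i\ge\theta$. At the start of any phase, every unfrozen pair satisfies

$$
b_i\le2a_i+\theta. \tag{17}
$$

For the moment, consider only the part of the run before any frozen pair is pivoted. In a phase with parameter $\theta$, put

$$
V_i=\big(b_i-2a_i+\min\{a_i,\theta\}\big)^+ .
$$

By (17), initially $V_i\le2\theta$ for each unfrozen pair.

Regard a pivot as an exchange of $a_i$ and $b_i$ at fixed $u$, followed by the change of $u$. The exchange lowers $V_i$ from $b_i-a_i\ge(a_i+b_i)/3$ to zero. The change of $u$ alters each $V_i$ by at most twice the sum of the absolute changes in the two coordinates of that pair.

Let $J$ be the sum of the vectors $j$ over any initial segment of the phase. By (16),

$$
J_{x_i}+J_{y_i}\le6\theta+6\big((MJ)_{x_i}+(MJ)_{y_i}\big).
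$$

This also holds for frozen pairs, whose left side is zero. Taking norms gives

$$
\|J\|\le6\theta\sqrt p+\frac{6\sqrt2}{11}\|J\|,\qquad\text{so}\qquad\|J\|\le27\theta\sqrt p. \tag{18}
$$

During the phase, each coordinate of $u$ therefore varies by at most $\|MJ\|\le K\theta/4$.

Consider a pair frozen at parameter $\theta$. In all later phases together, its value $a_i$ changes by at most

$$
\frac K4\sum_{l\ge1}\frac\theta{K^l}<\frac\theta2 .
$$

Thus $a_i>\theta/2$, which exceeds every later parameter. There can be no first pivot in a frozen pair, so (18) holds throughout the run.

Each pivot adds more than $\theta/K$ to the sum of the entries of $J$. That sum is at most $\sqrt{2p}\,\|J\|\le39p\theta$, which gives the bound on the number of pivots.

At the end of a phase, $a_i=0$ implies $b_i\le\theta/K$. This gives the bound on the residual.

By Cramer's rule, the nonzero entries of all vectors $u(\sigma)$ have magnitude between $2^{-Q(\ell)}$ and $2^{Q(\ell)}$ for a fixed polynomial $Q$. The algorithm therefore stops after polynomially many phases. Each pivot requires one convex quadratic program, which is solvable in polynomial time [19]. □

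*Remark 5.1.* The hard instances of Theorem 4.1 satisfy $\||P-I|\|\le\kappa_0$. We have not located the transition between $1/12$ and $\kappa_0$. The hypothesis of Theorem 5.1 is stronger than a small condition number, and we do not determine the least $\kappa_0$ for which Theorem 4.1 holds.
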